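\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx,enumitem}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\ab}{\bm{a}}
\newcommand{\cb}{\bm{c}}
\newcommand{\fb}{\bm{f}}
\newcommand{\gb}{\bm{g}}
\newcommand{\xb}{\bm{x}}
\newcommand{\zb}{\bm{z}}
\newcommand{\Ab}{\bm{A}}
\newcommand{\Ib}{\bm{I}}
\newcommand{\Ob}{\bm{O}}
\newcommand{\Wb}{\bm{W}}
\newcommand{\Xb}{\bm{X}}
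\newcommand{\Zb}{\bm{Z}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\ct}{\widetilde{\cb}}
\newcommand{\ft}{\widetilde{\fb}}
\newcommand{\gbt}{\widetilde{\gb}}
\newcommand{\Wt}{\widetilde{\Wb}}
\newcommand{\te}{\mathrm{test}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\title{A Change-of-Basis Proof of Identifiability\\ Under Additive Latent Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study models in which perturbations shift the mean of a latent Gaussian vector that is observed through an unknown nonlinear decoder. Von K\"ugelgen et al.\ showed that sufficiently diverse perturbations determine the decoder and the shifts up to an orthogonal matrix. We give a short proof of this theorem. The centered log-likelihood ratios of the observed distributions span a space of functions, and the latent coordinates of any model that fits the data are an orthonormal basis of that space. The orthogonal matrix in the theorem is the change of basis. The proof uses no derivatives, constructs no map between the latent spaces, and has no intermediate affine stage. It applies to all continuous injective decoders, and its first equation already gives the accompanying extrapolation theorem.
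\end{abstract}

\section{Introduction}

Perturbation experiments can cover only a few of the conditions that one would like to study. Predicting the others requires a model, and the predictions are meaningful only if all models that fit the data agree on them. Von K\"ugelgen et al.~\cite{vk} establish such agreement when perturbations act as additive shifts of a latent Gaussian. Their main theorem identifies the latent representation and the shifts up to an orthogonal matrix, and they deduce an extrapolation guarantee from it.

\textbf{Motivating example.}
Suppose that we know the distribution of gene expression in control cells and under each of two knockouts. To each knockout, attach its log-likelihood ratio against the control, centered to have mean zero on control cells. These two functions are defined without a model. Yet under the latent shift assumption, their standard deviations on control cells are the lengths of the two latent shifts, and their correlation is the cosine of the angle between the shifts. The Euclidean geometry of the latent space can thus be read off from the observed distributions.

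\textbf{Overview and main contributions.}
We turn this observation into a proof. After fixing the setting (\S\ref{sec:setting}) and the model (\S\ref{sec:model}), we state the main theorem of~\cite{vk} with its full conclusion and with smoothness weakened to continuity (Thm.~\ref{thm:id}). Earlier arguments compare two models through a map between their latent spaces, show that the map is affine, and then determine its coefficients (\S\ref{sec:related}). We show that each model supplies an orthonormal basis of one space, which is defined by the data. Linearity, orthogonality and the relation between the shifts then follow in a single step. The same calculation gives extrapolation (Thm.~\ref{thm:extra}) and covers a class of stochastic decoders (Prop.~\ref{prop:noise}).

\textbf{Notation.}
Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $[n]_0=\{0,\dots,n\}$. We write $\fb_\#\PP$ for a pushforward, $O(d)$ for the orthogonal group, and $\gamma=\Ncal(\bm 0,\Ib)$ for the standard Gaussian on $\RR^{d_Z}$.

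\section{Problem setting: What the training distributions determine}
\label{sec:setting}

\textbf{Data.}
Each environment $e\in[M]_0$ has a known perturbation label $\ab_e\in\RR^K$ and a known distribution $\PP_e$ of observations in $\RR^{d_X}$. Environment $0$ serves as the reference, and
\[
\Ab:=(\ab_1-\ab_0,\ \dots,\ \ab_M-\ab_0)\in\RR^{K\times M}.
\]

\textbf{Task.}
Consider two models that both produce $\PP_0,\dots,\PP_M$. The identifiability question is how their parameters are related. The extrapolation question is whether they produce the same distribution at a new label $\ab_\te$.

\section{Model: Gaussian mean shifts behind a nonlinear decoder}
\label{sec:model}

As in the theory of~\cite{vk}, a model is a triple $(\fb,\Wb,\PP)$ consisting of a decoder $\fb:\RR^{d_Z}\to\RR^{d_X}$, a perturbation matrix $\Wb\in\RR^{d_Z\times K}$, and a base distribution $\PP$ on $\RR^{d_Z}$. At label $\ab$, it generates
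\begin{equation}
\label{eq:model}
\Xb=\fb(\Zb+\Wb\ab),\qquad \Zb\sim\PP .
\end{equation}
The base distribution will be Gaussian, normalized so that the latent vector has law $\gamma$ in the reference environment. The latent vector in environment $e$ then has law $\Ncal(\cb_e,\Ib)$, where
\[
\cb_e:=\Wb(\ab_e-\ab_0).
\]
The shifts $\cb_1,\dots,\cb_M$ are the columns of $\Wb\Ab$. Objects belonging to a second model carry a tilde.

\section{Theoretical results}
\label{sec:theory}

We state the results here and prove them in Appx.~\ref{app:proofs}. The proofs rely on no earlier identifiability result.

\subsection{Identifiability}

The following is \cite[Thm.~4.1]{vk}, except that the decoders there are $C^2$-diffeomorphisms onto their images, which is a special case of (i).

\begin{theorem}[Identifiability up to an orthogonal matrix]
\label{thm:id}
Suppose that $(\fb,\Wb,\PP)$ and $(\ft,\Wt,\widetilde\PP)$ both generate $\PP_e$ at label $\ab_e$, for every $e\in[M]_0$, and that:
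\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item \textbf{[injectivity]} $\fb$ and $\ft$ are continuous and injective;
\item \textbf{[Gaussianity]} $\PP=\Ncal(-\Wb\ab_0,\Ib)$ and $\widetilde\PP=\Ncal(-\Wt\ab_0,\Ib)$;
\item \textbf{[sufficient diversity]} at least one of $\Wb\Ab$ and $\Wt\Ab$ has rank $d_Z$.
\end{enumerate}
Then $\fb$ and $\ft$ have the same image, and some $\Ob\in O(d_Z)$ satisfies
\begin{equation}
\label{eq:conclusion}
\ft^{-1}\circ\fb(\zb)=\Ob\zb\quad\text{for all }\zb\in\RR^{d_Z},
\qquad\text{and}\qquad
\Wt\Ab=\Ob\Wb\Ab .
\end{equation}
\end{theorem}

\begin{corollary}[{\cite[Cor.~4.2]{vk}}]
\label{cor:W}
If also $\rank(\Ab)=K$, then $\Wt=\Ob\Wb$.
\end{corollary}

\begin{remark}[Meaning of sufficient diversity]
Let $\Hcal\subseteq L^2(\PP_0)$ be the span of the centered log-likelihood ratios. By~\eqref{eq:coordinates}, $\rank(\Wb\Ab)=\dim\Hcal$ in every model that fits the data and satisfies (i) and (ii). So (iii) says that $d_Z=\dim\Hcal$, and the latent dimension of a sufficiently diverse model is itself determined by the data. In that case, Gram--Schmidt applied to the centered log-likelihood ratios returns $\fb^{-1}$, up to an orthogonal matrix and a $\PP_0$-null set.
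\end{remark}

\begin{remark}[Equality of images]
The proof in~\cite{vk} starts by inferring from the equality of distributions that $\fb$ and $\ft$ have the same image, so that $\ft^{-1}\circ\fb$ is defined everywhere. This needs a further argument, because it can fail without (iii), as the next example shows. In our proof, equality of images is a consequence of the last line.
\end{remark}

\begin{example}[Equal distributions with unequal images]
Take $d_Z=d_X=3$, $K=M=1$, $a_0=0$, $a_1=1$, and $\Wb=\Wt=(0,0,1)^\top$. Let $\fb$ be the identity. With $\Phi$ the standard normal distribution function, let
\[
\ft(\zb)=(r\cos\theta,\ r\sin\theta,\ z_3),\qquad
r=\sqrt{-2\log\Phi(z_1)},\qquad \theta=2\pi\Phi(z_2).
\]
In the first two coordinates this is the Box--Muller transform~\cite{bm}, which here preserves the standard Gaussian. With the base distributions in (ii), the two models therefore agree in both environments. Both decoders are smooth diffeomorphisms onto their images, but $\ft$ misses the half-plane $\{x_1\ge0,\ x_2=0\}$.
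\end{example}

\subsection{From likelihood ratios to extrapolation}

In \cite[Thm.~4.7]{vk}, extrapolation is deduced from identifiability. It can also be read directly from the first equation of our proof, without (iii). That no rank condition is needed also follows from the affine-hull criterion of Yi et al.~\cite{yi}.

\begin{theorem}[Extrapolation by reweighting]
\label{thm:extra}
Let $\ab_\te-\ab_0=\sum_{e\in[M]}\alpha_e(\ab_e-\ab_0)$ with real $\alpha_e$. All models that generate $\PP_0,\dots,\PP_M$ and satisfy (i) and (ii) generate the same distribution $\PP_\te$ at $\ab_\te$. It is the probability measure given by
\begin{equation}
\label{eq:product}
\frac{\dd\PP_\te}{\dd\PP_0}\ \propto\ \prod_{e\in[M]}\Big(\frac{\dd\PP_e}{\dd\PP_0}\Big)^{\alpha_e}.
\end{equation}
\end{theorem}

\begin{example}[Double knockout]
Suppose that the labels $(0,0)$, $(1,0)$ and $(0,1)$ give observations with positive densities $p_0$, $p_1$ and $p_2$. Then the density at label $(1,1)$ is proportional to $p_1p_2/p_0$.
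\end{example}

\subsection{Incorporating decoder noise}

The general model in \cite[\S3]{vk} passes a noise variable to the decoder. Our argument covers this case whenever the latent vector can still be recovered from the observation.

\begin{proposition}[Stochastic decoders]
\label{prop:noise}
Replace~\eqref{eq:model} by $\Xb=\fb(\Zb+\Wb\ab,\eps)$, where $\fb$ is Borel, $\eps\sim\QQ$ is independent of $\Zb$, and $\QQ$ does not depend on $\ab$. Replace (i) by the existence of a Borel map $\gb$ with $\gb(\fb(\zb,\eps))=\zb$ for all $\zb$ and $\eps$. Do the same for the second model, which may have its own noise distribution. Then Thm.~\ref{thm:extra} still holds. Under the remaining hypotheses of Thm.~\ref{thm:id}, there is $\Ob\in O(d_Z)$ such that $\gbt=\Ob\gb$ holds $\PP_0$-almost surely and $\Wt\Ab=\Ob\Wb\Ab$.
\end{proposition}

\section{Related work}
\label{sec:related}

\textbf{The original proof.}
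Von K\"ugelgen et al.\ \cite[Appx.~B.2]{vk} apply the change-of-variables formula to $\ft^{-1}\circ\fb$ and cancel its Jacobian determinant across environments. They differentiate twice to show that the map is affine. They then compare Gaussian covariances and means to obtain orthogonality, remove the offset, and relate the shifts.

\textbf{Likelihood ratios in nonlinear ICA.}
The linearity of log-likelihood ratios in the latent sufficient statistics is the starting point of our proof, and it is not new. It underlies the results of Hyv\"arinen and Morioka~\cite{tcl} and Khemakhem et al.\ \cite[Thm.~1]{ivae}, and Buchholz et al.~\cite{buchholz} use such log-odds for Gaussian latents under interventions. Khemakhem et al.\ solve the resulting linear system for an affine relation between two models. In the present setting, this already avoids the two differentiations.

\textbf{Measure-theoretic approaches.}
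Xi and Bloem-Reddy~\cite{xi} dispense with smoothness, but assume that all decoders have a common image. Yi et al.~\cite{yi}, whose framework includes the model of~\cite{vk}, construct the map between latent spaces modulo null sets. They transport densities along it by the Radon--Nikodym chain rule and cancel the volume factor. For exponential tilts, they conclude that the map is affine. To reach~\eqref{eq:conclusion} from any of these affine statements, one must still determine the matrix and the offset. Table~\ref{tab:steps} compares the steps.

\begin{table}[ht]
\centering
\small
\caption{Steps leading to~\eqref{eq:conclusion}. All three routes use the form of the Gaussian likelihood ratio. The last two use continuity to remove a null set.}
\label{tab:steps}
\smallskip
\begin{tabularx}{\textwidth}{@{}lXXl@{}}
\toprule
 & \textbf{Original~\cite{vk}} & \textbf{Via~\cite{ivae,xi,yi}} & \textbf{This proof}\\
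\midrule
Map between latent spaces & from equal images & from equal images, or modulo null sets & not needed\\
Transport of densities along it & Jacobian & Jacobian or chain rule & not needed\\
Affine form & two differentiations & linear system & not needed\\
Offset, orthogonality, shifts & matching moments & matching moments & one change of basis\\
\bottomrule
\end{tabularx}
\end{table}

\textbf{Classical background.}
Studying a family of distributions through the span of its log-likelihood ratios goes back to Dynkin's work on sufficiency~\cite{dynkin}. The isometry between Gaussian shifts and centered log-likelihood ratios is the finite-dimensional Cameron--Martin correspondence; see~\cite{janson}. Our contribution is to apply it in observation space, where it reduces Thm.~\ref{thm:id} to a comparison of two orthonormal bases.

\section{Discussion and limitations}

\textbf{Role of Gaussianity.}
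The proof uses only that the reference latent law is centered, has identity covariance and full support, and is exponentially tilted by the perturbations. It therefore applies to tilts of any such law, with $\cb_e$ as natural parameters. Shifts of a non-Gaussian law are generally not tilts, so the question raised in~\cite{vk} about other base distributions is not settled here.

\textbf{Finite samples.}
All statements concern population distributions. The normalized weight in~\eqref{eq:product} has second moment $\exp(\|\Wb(\ab_\te-\ab_0)\|^2)$ under $\PP_0$. Reweighting a control sample can thus be a poor estimator for large shifts, even though the target is identified.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Thm.~\ref{thm:id}}

\begin{proof}
Let $\gb=(g_1,\dots,g_{d_Z})^\top$ equal $\fb^{-1}$ on the image of $\fb$ and $\bm0$ elsewhere. It is Borel, since $\fb$ maps closed sets to countable unions of compact sets. By (ii), $\PP_e=\fb_\#\Ncal(\cb_e,\Ib)$ and $\PP_0=\fb_\#\gamma$. Since $\gb(\fb(\zb))=\zb$, every Borel set $B$ satisfies
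\begin{equation}
\label{eq:ratio}
\PP_e(B)
=\int \bm1_B(\fb(\zb))\,\exp\!\big(\cb_e^\top\zb-\tfrac12\|\cb_e\|^2\big)\,\dd\gamma(\zb)
=\int_B \exp\!\big(\cb_e^\top\gb-\tfrac12\|\cb_e\|^2\big)\,\dd\PP_0 .
\end{equation}
Under $\PP_0$, the vector $\gb$ has law $\gamma$, so $g_1,\dots,g_{d_Z}$ have mean zero and are orthonormal in $L^2(\PP_0)$. By~\eqref{eq:ratio}, the centered log-likelihood ratio of environment $e$, as an element of $L^2(\PP_0)$, is
\begin{equation}
\label{eq:coordinates}
s_e:=\log\frac{\dd\PP_e}{\dd\PP_0}-\EE_{\PP_0}\Big[\log\frac{\dd\PP_e}{\dd\PP_0}\Big]=\cb_e^\top\gb .
\end{equation}

The definition of $s_e$ involves only the observed distributions, so the second model likewise gives $s_e=\ct_e^\top\gbt$. Hence $\Hcal:=\Span(s_1,\dots,s_M)$ lies in the span of each of the orthonormal families $(g_j)$ and $(\widetilde g_j)$. It has dimension $d_Z$ by (iii), so both families are orthonormal bases of $\Hcal$, and $\cb_e$ and $\ct_e$ are the coordinates of $s_e$ in these bases. The change-of-basis matrix $\Ob:=\EE_{\PP_0}[\gbt\gb^\top]$ is therefore orthogonal, with
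\begin{equation}
\label{eq:basis}
\gbt=\Ob\gb\quad\PP_0\text{-almost surely},
\qquad\text{and}\qquad
\ct_e=\Ob\cb_e\quad\text{for all }e\in[M].
\end{equation}
The second identity says that $\Wt\Ab=\Ob\Wb\Ab$.

Finally, $\PP_0$-almost every $\xb$ lies in the image of $\ft$ and satisfies $\xb=\ft(\gbt(\xb))=\ft(\Ob\gb(\xb))$. Substituting $\xb=\fb(\zb)$ gives $\fb(\zb)=\ft(\Ob\zb)$ for $\gamma$-almost every $\zb$, and hence for every $\zb$ by continuity. So the images coincide and $\ft^{-1}\circ\fb(\zb)=\Ob\zb$.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:W}}

\begin{proof}
The matrix $\Wt-\Ob\Wb$ annihilates the columns of $\Ab$, and these span $\RR^K$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:extra}}

\begin{proof}
In any such model, the latent law at $\ab_\te$ is $\Ncal(\cb_\te,\Ib)$ with $\cb_\te=\sum_e\alpha_e\cb_e$. Equation~\eqref{eq:ratio} uses only (i) and (ii) and is valid for every shift. Applying it to $\cb_\te$ and to each $\cb_e$ gives
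\[
\frac{\dd\PP_\te}{\dd\PP_0}
\ \propto\ \exp(\cb_\te^\top\gb)
=\prod_{e\in[M]}\exp(\cb_e^\top\gb)^{\alpha_e}
\ \propto\ \prod_{e\in[M]}\Big(\frac{\dd\PP_e}{\dd\PP_0}\Big)^{\alpha_e}.
\]
The right-hand side does not depend on the model. Neither does the constant of proportionality, because $\PP_\te$ has mass one.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:noise}}

\begin{proof}
Now $\PP_0=\fb_\#(\gamma\otimes\QQ)$, and $\gb$ still has law $\gamma$ under $\PP_0$. Equation~\eqref{eq:ratio} holds with $\fb(\zb,\eps)$ and $\gamma\otimes\QQ$ in its middle term, because $\gb(\fb(\zb,\eps))=\zb$. The derivations of~\eqref{eq:coordinates}, \eqref{eq:basis} and~\eqref{eq:product} use nothing else about the decoders.
\end{proof}

\end{document}
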